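# From adiabatic variables to uniformly accurate symplectic integrators of every order for quasi-quadratic stiff potentials with separated frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct symplectic integrators of every order $r$ for Hamiltonian systems whose stiff potential is quadratic in the fast positions, with a positive definite matrix $\epsilon^{-1}K$ that depends on the slow positions. We assume smooth data, a bounded solution of bounded energy on a fixed time interval, and a smooth diagonalization of $K$ in which frequency branches coupled by the moving frame stay apart. All other resonances, among the frequencies or with the timestep $H$, are allowed. Uniformly in $\epsilon$, the error is (i) $\mathcal O(H^r)$ on positions, slow momenta, actions and energy, at a cost of $\mathcal O(\log^4H^{-1})$ per step; (ii) for analytic data, $\mathcal O(\sqrt\epsilon H^r)$ on these quantities and $\mathcal O(H^r)$ on fast momenta, at a cost per step polylogarithmic in $(\epsilon H)^{-1}$. The integrators are implicit and use the diagonalization and its derivatives. Costs are counted in exact arithmetic and fixed dimension. We also show that the first-order uniform bound stated by Tao, Owhadi and Marsden fails at resonant timesteps, and that the spectral assumption cannot simply be dropped.

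## 1 Introduction

This paper concerns the integration, with a timestep $H$ not restricted by $\epsilon\in(0,1]$, of the system with Hamiltonian

$$
\mathcal H(q,P)=\tfrac12|P|^2+V(x,y)+\tfrac1{2\epsilon}\,y^TK(x)y. \tag{1}
$$

Here $q=(x,y)$ consists of slow positions $x\in\mathbb R^{d_s}$ and fast positions $y\in\mathbb R^{d_f}$, and $P=(p^{slow},p^{fast})$. We write $\delta=\sqrt\epsilon$. The fast variables oscillate with several frequencies $\omega_j(x)/\delta$, which depend on the solution.

Tao, Owhadi and Marsden [15] call such stiff potentials quasi-quadratic. They gave an explicit symplectic integrator for (1), and their Theorem 3.2 states an $\mathcal O(H)$ error bound on $q$, uniform in $\epsilon$. It assumes that the numerical solution has bounded energy and that the exact solution has a prescribed oscillatory form. Section 4.1 gives a counterexample to that statement. The closest later error bound known to us is $\mathcal O(H^2)+\mathcal O(\delta)$, proved by Lubich and Weiss [12] for impulse methods that contain a micro-integration of the stiff part.

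We assume that the frequencies are separated or uncoupled (Condition 2.1) and that the exact solution is bounded, with bounded energy (Condition 3.1). For each $r$ we then obtain a symplectic integrator (Theorem 3.1) with

$$
|q_n-q(nH)|+|p_n^{slow}-p^{slow}(nH)|\le CH^r\qquad(nH\le T),
$$

where both $C$ and the bound on the cost of a step are independent of $\epsilon$ (Theorems 3.2 and 3.3). Nothing is assumed about the numerical solution. If $V(\cdot,0)$ and the frequencies are analytic, a second version, whose cost is polylogarithmic in $\epsilon^{-1}$, gains a factor $\sqrt\epsilon$. It is uniformly of order $r$ in *all* variables, including the fast momenta, for which [15] and [12] give no uniform convergence.

The main difficulty is that combinations such as $\omega_1+\omega_2-\omega_3-\omega_4$ may vanish along the solution, to any order or on whole intervals. These small divisors obstruct high-order averaging. We average only once and integrate the remainder, which is possible because the remainder is of size $\delta^2$.

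The method is implicit, it needs the spectral decomposition of $K$ and higher derivatives of the data, and its constants depend on the dimension. We do not claim the practical efficiency for large $d_f$ that motivates [15].

## 2 The proposed method

### 2.1 General methodology

We first remove the oscillatory terms of size $\delta$ by a symplectic change of variables. We then treat phases and actions as independent variables, which splits the Hamiltonian into a non-stiff part and a small oscillatory part. The latter is integrated in the frame that moves with the former.

Three classical facts are used.

**(F1)** The $s$-stage Gauss method, which for $s=1$ is the implicit midpoint rule, has order $2s$. It is symplectic for any constant symplectic form, commutes with affine changes of variables, and conserves polynomial first integrals of degree at most two [9, Sections II.1, IV.2, VI.4].

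**(F2)** If a Hamiltonian is a sum of two terms with explicit flows, then compositions of these flows give explicit symplectic methods of every even order [17].

**(F3)** Regard smooth vector fields $Y_s$, $0\le s\le1$, as differential operators, and let $\Delta_\nu=\{0<s_1<\dots<s_\nu<1\}$. The time-one flow of $\lambda Y_s$ acts on functions with Taylor series $1+\sum_\nu\lambda^\nu\int_{\Delta_\nu}Y_{s_1}\cdots Y_{s_\nu}\,ds$. As a formal series this equals $\exp\sum_\nu\lambda^\nu\Omega_\nu$, where

$$
\Omega_\nu=\sum_{\tau\in S_\nu}\frac{(-1)^{e(\tau)}}{\nu^2\binom{\nu-1}{e(\tau)}}\int_{\Delta_\nu}[\cdots[Y_{s_{\tau(1)}},Y_{s_{\tau(2)}}],\dots,Y_{s_{\tau(\nu)}}]\,ds \tag{2}
$$

and $e(\tau)$ is the number of descents of the permutation $\tau$. This is the Magnus expansion in the form given by Strichartz [13].

### 2.2 Quasi-quadratic fast potentials

**Condition 2.1 (Separated or uncoupled frequencies).** The set $D\subset\mathbb R^{d_s}$ is open, $V$ is smooth on $D\times\mathbb R^{d_f}$, and

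$$
K(x)=\sum_{j=1}^m\omega_j(x)^2Q_j(x)Q_j(x)^T,
$$

where the $\omega_j>0$ and the orthogonal matrix $Q=[Q_1,\dots,Q_m]$ are smooth on $D$. For each pair $i\ne j$, either $\omega_i-\omega_j$ has no zero in $D$, or $Q_i^T\partial_lQ_j\equiv0$ for all $l$.

A block $Q_j$ may have several columns. The condition therefore covers eigenvalues of constant multiplicity on a convex domain. It also covers a constant frame with arbitrary crossings of the frequencies. The *actions* are

$$
\mathcal I_j=\frac{|Q_j^Tp^{fast}|^2+\epsilon^{-1}\omega_j^2|Q_j^Ty|^2}{2\omega_j}.
$$

We pass to adiabatic variables as in [9, Chapter XIV]. Let $L=[\omega_1^{-1/2}Q_1,\dots,\omega_m^{-1/2}Q_m]$, and define $\mathcal A:(x,p,\xi,\upsilon)\mapsto(q,P)$ by

$$
y=\delta L\xi,\qquad p^{fast}=L^{-T}\upsilon,\qquad p^{slow}=p-\delta a,\qquad a_l=\upsilon^TL^{-1}(\partial_lL)\xi .
$$

Then $P\cdot dq=p\cdot dx+\delta\,\upsilon\cdot d\xi$, so the symplectic form becomes

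$$
\sigma=dx\wedge dp+\delta\,d\xi\wedge d\upsilon .
$$

Put $z=\xi+\mathrm i\upsilon$, with blocks $z_1,\dots,z_m$, and $w=(x,p,z)$. The actions become $I_j(z)=|z_j|^2/2$, and

$$
\mathcal H\circ\mathcal A=\tfrac12|p-\delta a|^2+V(x,\delta L\xi)+\omega(x)\cdot I(z)=h(x,p,I(z))+\delta F+\mathcal O(\delta^2),
$$

where

$$
h(x,p,J)=\tfrac12|p|^2+V(x,0)+\omega(x)\cdot J,\qquad F=-p\cdot a+\nabla_yV(x,0)\cdot L\xi .
$$

For $\varphi\in\mathbb R^m$ let $\rho_\varphi z=(e^{-\mathrm i\varphi_j}z_j)_j$. Since $F$ is a polynomial in $(\xi,\upsilon)$, it has a finite expansion $F(x,p,\rho_\varphi z)=\sum_kF_k(w)e^{\mathrm ik\cdot\varphi}$. Only $k=\pm e_j$ and $k=\pm e_i\pm e_j$ occur.

For $i\neq j$, the $(i,j)$ block of $L^{-1}\partial_lL$ is $(\omega_i/\omega_j)^{1/2}Q_i^T\partial_lQ_j$. By Condition 2.1, $k\cdot\omega$ therefore has no zero if $k\ne0$ and $F_k\not\equiv0$. Summing over these $k$, define the real function

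$$
W=\sum_k\frac{F_k}{\mathrm i\,k\cdot\omega}.
$$

Let $\mathcal T$ be one implicit midpoint step of length $1$ for the Hamiltonian $\delta^2W$ and the form $\sigma$. Set $\mathcal C=\mathcal A\circ\mathcal T$.

**Lemma 2.1.** *On any compact set of $w$ with $x\in D$, and for small $\delta$, the map $\mathcal C$ is a symplectic change of variables, and*

$$
\mathcal H\circ\mathcal C=h(x,p,I(z))+\delta N(x,p,z)+\delta^2R(x,p,z,\delta). \tag{3}
$$

*Here $N=F_0$ is invariant under all $\rho_\varphi$. The function $R$ is smooth up to $\delta=0$, and its Taylor coefficients $R_\nu$ with respect to $\delta$ are polynomials in $(p,\xi,\upsilon)$.*

*Proof.* The vector field of $\delta^2W$ is $(\delta^2\nabla_pW,-\delta^2\nabla_xW,\delta\nabla_\upsilon W,-\delta\nabla_\xi W)$. By the implicit function theorem, $\mathcal T$ is smooth in $(w,\delta)$ and

$$
\mathcal T(w)=w+\delta\,(0,0,\nabla_\upsilon W,-\nabla_\xi W)+\mathcal O(\delta^2).
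$$

It is invertible for small $\delta$, and symplectic by (F1). The coefficient of $\delta$ in $\mathcal H\circ\mathcal C$ is

$$
F+\sum_j\omega_j\big(\xi_j\cdot\nabla_{\upsilon_j}W-\upsilon_j\cdot\nabla_{\xi_j}W\big)=F-\frac{d}{ds}\Big|_{s=0}W(x,p,\rho_{s\omega}z)=F_0 .
$$

Comparing powers of $\delta$ in the midpoint equation shows inductively that the Taylor coefficients of $\mathcal T$ are polynomials in $(p,\xi,\upsilon)$. The same holds for $\mathcal H\circ\mathcal A$, and hence for the composition. $\square$

### 2.3 Phases and actions as independent variables

Following an idea used for one frequency in [7], we enlarge the phase space. Let

$$
Z=(u,\zeta),\qquad u=(x,\theta,p,J),\qquad v=(x,p,J),
$$

with $\theta,J\in\mathbb R^m$ and $\zeta\in\mathbb C^{d_f}$. The symplectic form is

$$
\hat\sigma=dx\wedge dp+d\theta\wedge dJ+\delta\,d\operatorname{Re}\zeta\wedge d\operatorname{Im}\zeta,
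$$

and $X_G$ denotes the vector field of a Hamiltonian $G$. Define

$$
\pi(Z)=(x,p,\rho_{\theta/\delta}\zeta),\qquad \iota(x,p,z)=(x,0,p,I(z),z),\qquad \Sigma=\{J=I(\zeta)\}.
$$

The affine maps $g_\varphi:(\theta,\zeta)\mapsto(\theta+\delta\varphi,\rho_{-\varphi}\zeta)$ satisfy $\pi\circ g_\varphi=\pi$. They are generated by the Hamiltonians $\delta(J_j-I_j(\zeta))$. Hence $J-I(\zeta)$ is a first integral of every $g$-invariant Hamiltonian.

We replace (3) by the $g$-invariant Hamiltonian

$$
h(v)+G(Z),\qquad G=\delta N(x,p,\zeta)+\delta^2R(x,p,\rho_{\theta/\delta}\zeta,\delta), \tag{4}
$$

and call its flow $\phi_t$. On $\Sigma$, the map $\pi$ takes solutions of (4) to solutions of (3). Indeed, the equations for $(x,p)$ agree because $J=I(z)$. Moreover $\dot\theta=\omega(x)$, so

$$
\dot z_j=-\mathrm i\omega_jz_j/\delta+(\rho_{\theta/\delta}\dot\zeta)_j,
$$

and the last term is the $z_j$-component of the vector field of $\delta N+\delta^2R$, because $\rho_{\theta/\delta}$ is linear and symplectic.

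### 2.4 Symplectic integration of (4)

The flow of $h$ does not depend on $\delta$. It has the form

$$
\psi_t(Z)=\big(x_t(v),\ \theta+\vartheta_t(v),\ p_t(v),\ J,\ \zeta\big).
$$

Since $\psi_t$ is symplectic, $\psi_t^{-1}\circ\phi_t$ is the flow of the time-dependent Hamiltonian $G\circ\psi_t$. Let $[\,\cdot\,]_\ell$ denote the Taylor polynomial of degree $\ell$ in $t$ at $t=0$. We approximate $G\circ\psi_t$ by

$$
\tilde G_t=\delta\,[N(x_t,p_t,\zeta)]_r+\delta^2\tilde B_t\big(v,\rho_{(\theta+[\vartheta_t]_\ell)/\delta}\,\zeta\big),\qquad
\tilde B_t(v,z)=\sum_{\nu<2r}\delta^\nu[R_\nu(x_t,p_t,z)]_r . \tag{5}
$$

The method has two versions. They differ in the degree $\ell$ and in the approximation $\chi$ of $\psi_H$. The number $\beta$ is the accuracy aimed at.

- **Version (a).** Take $\ell=r$ and $\beta=H^r$. Let $\chi$ be one step of the method (F2) of order $2r$ for the splitting of $h$ into $\frac12|p|^2$ and $V(x,0)+\omega(x)\cdot J$.
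- **Version (b),** for $V(\cdot,0)$ and $\omega$ real analytic on $D$. Take $\ell=r+\lceil\log_2\delta^{-1}\rceil$ and $\beta=\delta H^r$. Let $\chi$ be one step of the $\ell$-stage Gauss method for $h$.

**Integrator 1.** *If $H\le\epsilon$, take one step of the method (F2) of order $2r+2$ for the splitting of (1) into kinetic and potential energy. If $H>\epsilon$, proceed as follows.*

1. *Set $w_n=\mathcal C^{-1}(q_n,P_n)$ and $Z=\iota(w_n)$.*
2. *Form the fields (2) with $Y_s=X_{\tilde G_{Hs}}$. Let $\Gamma(Z)$ be one step of length $H$ of the $r$-stage Gauss method for*
$$
\dot Z=\sum_{\nu=1}^rH^{\nu-1}\Omega_\nu(Z). \tag{6}
$$
3. *Set $w_{n+1}=\pi(\chi(\Gamma(Z)))$ and $(q_{n+1},P_{n+1})=\mathcal C(w_{n+1})$.*

The solution of each implicit equation is the limit of the fixed-point iteration started at the initial point.

**Remark 2.1.** The integrals in (6) have polynomial amplitudes and polynomial phases. They are entire functions of the coefficients, so the method stays smooth across resonances. The Appendix shows how to evaluate them.

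## 3 Analysis

Condition 2.1 is assumed throughout this section. Fix $r\geq1$, $T>0$, $E>0$ and a compact set $D_0\subset D$, and let

$$
\mathcal K=\{(q,P):\ x\in D_0,\ |P|+|y|/\delta\le E\}.
$$

Constants may depend on these objects, on the dimensions, and on $V,Q,\omega$. They never depend on $\epsilon$, $H$ or $\ell$.

For $i=1,\dots,5$ we use the $g$-invariant sets

$$
\mathcal U_i=\{Z:\ \operatorname{dist}(x,D_0)<ic,\quad |p|,|J|,|\zeta|<i\Lambda\}.
$$

Choose $c$ so that the closed $5c$-neighborhood of $D_0$ lies in $D$. Then choose $\Lambda>\sqrt m$ large and $\delta_0$ small, so that for $\delta\le\delta_0$ Lemma 2.1 applies on the closure of $\pi(\mathcal U_5)$ and $\mathcal K\subset\mathcal C\pi(\mathcal U_1\cap\Sigma)$.

We take $H\le H_0$, where $H_0\le\delta_0^2$ will be decreased finitely many times. In particular, $H>\epsilon$ implies $\delta<\delta_0$. The lemmas below concern $\delta\le\delta_0$.

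Errors are measured in the norm

$$
\|Z\|=|u|+\delta|\zeta| .
$$

This is $\delta$ times a fixed norm in the *scaled coordinates* $(u/\delta,\zeta)$.

### 3.1 Symplecticity

We begin with the bounds that make the method well defined for all $\epsilon$.

**Lemma 3.1.** *On $\mathcal U_4$ we have $|\chi-\psi_H|\le CH\beta$. For $0\le t\le H$, the function $\vartheta_t-[\vartheta_t]_\ell$ and each of its derivatives with respect to $v$ are $\mathcal O(H\beta)$.*

*Proof.* In version (a) this follows from (F2) and Taylor's theorem.

In version (b), $X_h$ depends only on $v$ and extends holomorphically to a complex neighborhood of the relevant compact set. Hence there is $t_0>0$ such that $\psi_t-\mathrm{id}$ is holomorphic and bounded for $|t|\le t_0$ and $v$ in a smaller complex neighborhood.

The Gauss coefficients satisfy $b_j>0$, $\sum_jb_j=1$ and $\sum_j|a_{ij}|\le1$. To see the last bound, let $f$ be the polynomial of degree less than $\ell$ with prescribed values $|f(c_j)|\le1$ at the nodes. Exactness of the quadrature gives

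$$
\Big|\sum_ja_{ij}f(c_j)\Big|^2=\Big|\int_0^{c_i}f\Big|^2\le\int_0^1|f|^2=\sum_jb_j|f(c_j)|^2\le1 .
$$

After decreasing $t_0$ independently of $\ell$, the stage equations are therefore contractive for complex steps $|t|\le t_0$. The increment of the Gauss step is then holomorphic and uniformly bounded. The step agrees with $\psi_t$ to order $2\ell$ at $t=0$.

For $H\le t_0/2$, the Schwarz lemma and Cauchy's estimates now bound all quantities in the statement by

$$
C(H/t_0)^{\ell+1}\le C\,2^{r-\ell}H^{r+1}\le C\delta H^{r+1}.\qquad\square
$$

Call a family of Hamiltonians *tame* if its members have the form

$$
\delta A(v,\zeta)+\delta^2B\big(v,\rho_{(\theta+\Theta(v))/\delta}\,\zeta\big),
$$

where $A,B,\Theta$ and each of their derivatives are bounded on $\mathcal U_4$, uniformly in the family. The families $G$, $G\circ\psi_t$ and $\tilde G_t$, for $0\le t\le H$, are tame. For the last one this uses Lemma 3.1.

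**Lemma 3.2.**

*(i) In scaled coordinates, the vector field of a tame Hamiltonian and each of its derivatives are uniformly bounded on $\mathcal U_4$. The field is uniformly Lipschitz on $\mathcal U_3$ for $\|\cdot\|$.*

*(ii) Suppose that the triples $(A,B,\Theta)$ of two tame Hamiltonians differ by at most $\kappa$ in $C^1$, and that the values of $\Theta$ differ by at most $\kappa'$. Then the two vector fields differ by at most $C(\delta\kappa+\kappa')$ in $\|\cdot\|$.*

*Proof.* Put $b(v,\zeta,\varphi)=B(v,\rho_\varphi\zeta)$. Up to signs and order, the components of the field in scaled coordinates are the partial derivatives of the Hamiltonian divided by $\delta$. These are

$$
\nabla_vA+\delta\nabla_vb+\Theta'(v)^T\nabla_\varphi b,\qquad \nabla_\varphi b,\qquad \nabla_\zeta A+\delta\nabla_\zeta b, \tag{7}
$$

evaluated at $\varphi=(\theta+\Theta(v))/\delta$.

As functions of $(v,\zeta,\varphi)$, the expressions (7) are bounded with all derivatives. The derivatives of positive order of $v$, $\zeta$ and $\varphi$ with respect to the scaled coordinates are bounded as well. This proves the first claim.

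If two points of $\mathcal U_3$ have $x$-components closer than $c$, the segment between them lies in $\mathcal U_4$, and the Lipschitz bound follows. For other pairs it follows from the boundedness of the field.

In (ii), the expressions (7) differ by at most $C\kappa$ at equal arguments, and the arguments $\varphi$ differ by at most $\kappa'/\delta$. Multiplying by $\delta$ gives the claim. $\square$

Part (i) is where Lemma 2.1 is needed. An oscillatory term of size $\delta$ would give a Lipschitz constant of size $\delta^{-1}$.

**Lemma 3.3.** *If $\hat\Psi$ preserves $\hat\sigma$ and maps points of $\Sigma$ into $\Sigma$, then $\Psi=\pi\circ\hat\Psi\circ\iota$ preserves $\sigma$. If $\hat\Psi$ also commutes with every $g_\varphi$, then $\Psi\circ\pi=\pi\circ\hat\Psi$ on $\Sigma$.*

*Proof.* Differentiating $z_j=e^{-\mathrm i\theta_j/\delta}\zeta_j$ gives

$$
\tfrac{\mathrm i}2\,dz_j\wedge d\bar z_j=\tfrac{\mathrm i}2\,d\zeta_j\wedge d\bar\zeta_j+\delta^{-1}d\theta_j\wedge dI_j(\zeta).
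$$

Thus $\pi^*\sigma$ and $\hat\sigma$ have the same restriction to $\Sigma$. Since $\hat\Psi\circ\iota$ takes values in $\Sigma$,

$$
\Psi^*\sigma=\iota^*\hat\Psi^*\hat\sigma=\iota^*\hat\sigma=\sigma .
$$

The second claim follows from $Z=g_{\theta/\delta}(\iota\pi Z)$ for $Z\in\Sigma$, together with $\pi\circ g_\varphi=\pi$. $\square$

**Theorem 3.1.** *Under Condition 2.1 there is $H_0>0$, independent of $\epsilon\in(0,1]$, such that for $H\le H_0$ a step of Integrator 1 is a smooth symplectic map of $(q,P)$ on a neighborhood of $\mathcal K$. This holds for version (a) and, if $V(\cdot,0)$ and $\omega$ are analytic, for version (b).*

*Proof.* Let $H\le\epsilon$. In the variables $(x,y/\delta,P)$ and the time $t/\delta$, the two split vector fields have bounded derivatives on compact sets, uniformly in $\delta$. The step length there is $H/\delta\le\sqrt H$. So the step is well defined, and it is symplectic by (F2).

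Let $H>\epsilon$. In scaled coordinates, $\mathcal U_3$ contains a ball of fixed radius around each point of $\mathcal U_2$. By Lemma 3.2(i) and (2), the field (6) is bounded there with all derivatives. The stage equations of $\Gamma$ are therefore contractive with factor $CH$. Both $\Gamma$ and $\chi$ move points by $\mathcal O(H)$, so $\hat\Psi=\chi\circ\Gamma$ maps $\mathcal U_2$ smoothly into $\mathcal U_3$.

Each $\tilde G_t$ is real and $g$-invariant. Poisson brackets and integrals preserve these properties, so (6) has a $g$-invariant Hamiltonian. By (F1), $\Gamma$ is symplectic, commutes with $g_\varphi$, and conserves $J-I(\zeta)$.

The map $\chi$ has the same three properties, because it is symplectic in $u$, fixes $J$ and $\zeta$, and commutes with translations of $\theta$. Lemmas 3.3 and 2.1 complete the proof. $\blacksquare$

### 3.2 Uniform convergence

**Condition 3.1 (Bounded exact solution).** The exact solution of (1) stays in $\mathcal K$ for $0\le t\le T$.

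Suppose that $D=\mathbb R^{d_s}$ and that $V$ is bounded below. Conservation of energy then gives this condition, for suitable $D_0$ and $E$, whenever $x(0)$ and the initial energy are bounded independently of $\epsilon$.

**Lemma 3.4.** *If $H>\epsilon$ and $Z\in\mathcal U_2$, then $\|\chi(\Gamma(Z))-\phi_H(Z)\|\le CH\beta$.*

*Proof.* Let $Z^1$ and $Z^2$ be the values at time $H$ of the solutions starting at $Z$ for the Hamiltonians $G\circ\psi_t$ and $\tilde G_t$, respectively. Both solutions stay in $\mathcal U_3$, and $\phi_H(Z)=\psi_H(Z^1)$.

Since $\delta^{2r}\le H^r$, Taylor's theorem and Lemma 3.1 allow us to apply Lemma 3.2(ii) with $\kappa=CH^r$ and $\kappa'=CH\beta$. The two fields thus differ by at most $C\beta$. Gronwall's inequality gives

$$
\|Z^1-Z^2\|\le CH\beta . \tag{8}
$$

Now work in scaled coordinates and keep the family $Y_s=X_{\tilde G_{Hs}}$ fixed. For $\lambda$ in a small fixed interval around $0$, let $S_1(\lambda)$ and $S_2(\lambda)$ be the images of $Z$ under the time-one flows of $\lambda Y_s$ and of $\sum_{\nu\le r}\lambda^\nu\Omega_\nu$. By (F3), they have the same Taylor polynomial of degree $r$ at $\lambda=0$.

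Their derivatives with respect to $\lambda$ solve variational equations. These involve derivatives of $Y_s$ in the scaled coordinates, but *no derivative with respect to $s$*. By Lemma 3.2(i), the derivatives of $S_1$ and $S_2$ of order $r+1$ are uniformly bounded. Hence $S_1(H)-S_2(H)=\mathcal O(H^{r+1})$.

The point $S_1(H)$ is $Z^2$, and $S_2(H)$ is the solution of (6) at time $H$. The Gauss step approximates the latter to $\mathcal O(H^{2r+1})$. Returning to the norm $\|\cdot\|$, we get

$$
\|\Gamma(Z)-Z^2\|\le C\delta H^{r+1}\le CH\beta . \tag{9}
$$

Finally, $\psi_H$ acts only on $u$ and does not depend on $\delta$, so it is uniformly Lipschitz for $\|\cdot\|$. Combine (8), (9) and Lemma 3.1. $\square$

Let $\Delta_nf=f(q_n,P_n)-f(q(nH),P(nH))$ be the error in a quantity $f$, and set

$$
\mathcal E_n=|\Delta_nq|+|\Delta_np^{slow}|+\sqrt\epsilon\,|\Delta_np^{fast}|+|\Delta_n\mathcal I|+|\Delta_n\mathcal H| .
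$$

**Theorem 3.2.** *Assume Condition 2.1 and let $r\ge1$. There are $C,H_0>0$ such that, for all $\epsilon\in(0,1]$, $H\le H_0$ and $nH\le T$, and for every solution satisfying Condition 3.1:*

*(a) version (a) of Integrator 1 satisfies*
$$\mathcal E_n\le CH^r;$$

*(b) if $V(\cdot,0)$ and $\omega$ are real analytic, version (b) satisfies*
$$\mathcal E_n\le C\sqrt\epsilon\,H^r,\qquad\text{and in particular}\quad|\Delta_np^{fast}|\le CH^r .$$

*For $H>\epsilon$, the bounds persist if each $w_n$ is perturbed by $\mathcal O(H\beta)$.*

*Proof.* If $\delta>\delta_0$, then $H\le\epsilon$ and the problem is not stiff. The classical convergence theorem applies uniformly for $\delta\in[\delta_0,1]$. From now on let $\delta\le\delta_0$.

*Step 1: one step in the enlarged space.* We claim that if $w_n=\pi Z_n$ with $Z_n\in\Sigma\cap\mathcal U_2$, then $w_{n+1}=\pi Z_{n+1}$ for some $Z_{n+1}\in\Sigma$ with

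$$
\|Z_{n+1}-\phi_H(Z_n)\|\le CH\beta . \tag{10}
$$

For $H>\epsilon$, take $Z_{n+1}=\chi(\Gamma(Z_n))$ and use Lemmas 3.3 and 3.4.

Perturbations can be lifted too. Let $Z\in\Sigma\cap\mathcal U_3$, and let $w'=(x',p',z')$ be within $\eta\le1$ of $\pi Z$. Then

$$
Z'=(x',\theta,p',I(z'),\rho_{-\theta/\delta}z')
$$

lies in $\Sigma$, projects to $w'$, and satisfies $\|Z'-Z\|\le C\eta$. Thus perturbations of size $\mathcal O(H\beta)$ preserve (10).

For $H\le\epsilon$, use the variables $(x,y/\delta,P)$ as in the proof of Theorem 3.1. The local error in these variables is at most

$$
C(H/\delta)^{2r+3}\le CH^{r+3/2}\le C\delta H^{r+1}.
$$

The change from these variables to $w$ is uniformly Lipschitz. So $w_{n+1}$ is an $\mathcal O(H\beta)$ perturbation of $\pi\phi_H(Z_n)$, and (10) holds again.

*Step 2: propagation.* Let $Z(t)=\phi_t(\iota\,\mathcal C^{-1}(q(0),P(0)))$. By Condition 3.1 it stays in $\Sigma\cap\mathcal U_1$. The field $X_h$ depends only on $u$ and has only $u$-components. Together with Lemma 3.2(i), this shows that $X_h+X_G$ is uniformly Lipschitz on $\mathcal U_3$ for $\|\cdot\|$. As long as $Z_n\in\mathcal U_2$, we obtain

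$$
\|Z_{n+1}-Z((n+1)H)\|\le e^{CH}\|Z_n-Z(nH)\|+CH\beta ,
$$

and hence

$$
\|Z_{n+1}-Z((n+1)H)\|\le C\beta . \tag{11}
$$

For small $H_0$, this keeps the components $x,p,J$ of $Z_{n+1}$ within the bounds defining $\mathcal U_2$. It does not bound $\zeta$, since $\beta/\delta$ may be large. However, $Z_{n+1}\in\Sigma$, so

$$
|\zeta|^2=2\sum_jJ_j\le2\sqrt m\,|J|<4\Lambda^2 .
$$

Thus $Z_{n+1}\in\mathcal U_2$, and (11) holds up to time $T$ by induction.

*Step 3: the original variables.* Recall that $\mathcal T$ is smooth in $\delta$ and is the identity at $\delta=0$. On $\Sigma$, each of $q$, $p^{slow}$, $\delta p^{fast}$, $\mathcal I$ and $\mathcal H$, composed with $\mathcal C\pi$, therefore has the form

$$
f_0(v)+\delta f_1(x,p,\rho_{\theta/\delta}\zeta,\delta)
$$

with smooth $f_0$ and $f_1$. Its derivative is $\mathcal O(1)$ in $u$ and $\mathcal O(\delta)$ in $\zeta$, so it is uniformly Lipschitz for $\|\cdot\|$. Now (11) gives $\mathcal E_n\le C\beta$. $\blacksquare$

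**Remark 3.1.** By Lemma 3.2(i), the $u$-components of $X_G$ are $\mathcal O(\delta)$. Up to $\mathcal O(\delta)$, the pair $(x,p^{slow})$ therefore follows the Hamiltonian $h(x,p,\mathcal I(0))$. This recovers the classical adiabatic limit [2, 14], which we use in Section 4.

**Remark 3.2.** The proofs also cover a smooth stiff potential $\epsilon^{-1}U$ with $U=\frac12y^TK(x)y+\mathcal O(|y|^3)$, provided that in addition $\omega_i+\omega_j\ne\omega_l$ on $D$ for all $i,j,l$. Indeed, $\delta^{-2}U(x,\delta L\xi)$ is smooth in $\delta$, with Taylor coefficients polynomial in $\xi$. It adds a cubic term to $F$, and the extra assumption keeps the new divisors in $W$ away from zero.

### 3.3 Computational cost

We count exact arithmetic operations, comparisons and elementary functions at unit cost, and regard the Gauss coefficients as tabulated. An *evaluation* returns a value or partial derivative of $V$, $Q$ or $\omega$ at a point. As with any implicit method, Theorem 3.1 concerns the exactly solved step. The next theorem concerns its computed approximation.

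**Theorem 3.3.** *Under the assumptions of Theorem 3.2, its bounds are attained at the following cost per step, with constants independent of $\epsilon$:*

*(a) $\mathcal O(1)$ evaluations, of derivatives whose order is bounded in terms of $r$, and $\mathcal O(\log^4H^{-1})$ operations;*

*(b) $\mathcal O(\log^\gamma(\epsilon H)^{-1})$ evaluations and operations, where $\gamma$ depends only on $r$ and the dimensions.*

*Proof.* For $H\le\epsilon$ the step is explicit and has bounded cost. For $H>\epsilon$ it suffices to compute $w_{n+1}$ to within $\mathcal O(\eta)$, where $\eta=H\beta$. The maps $\chi$ and $\pi$ are uniformly Lipschitz in scaled coordinates, so accuracy $\eta$ in these coordinates is enough.

The iterations for $\mathcal T^{\pm1}$ and $\Gamma$ contract with factors $C\delta\le C\sqrt H$ and $CH$. They need $\mathcal O(\log\eta^{-1}/\log H^{-1})$ sweeps, a bounded number in version (a). There $\chi$ is explicit. In version (b), $\chi$ needs $\mathcal O(\log(\delta\eta)^{-1})$ sweeps over its $\ell$ stages.

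It remains to evaluate (6). Since $\tilde B_t$ is a polynomial in $(\xi,\upsilon)$, the field $Y_s$ is a sum of boundedly many terms of the form

$$
(\text{polynomial in }s)\cdot\exp\big(\mathrm i\,k\cdot(\theta+[\vartheta_{Hs}]_\ell)/\delta\big).
$$

Differentiation in scaled coordinates preserves this form. By (7), the polynomial factors have degree $\mathcal O(\ell)$ and uniformly bounded coefficients. In version (b) we use here that, by Cauchy's estimate, the coefficient of $s^j$ in each $v$-derivative of $\vartheta_{Hs}$ is $\mathcal O(2^{-j})$.

Thus (6) is a combination, with bounded coefficients, of $\ell^{\mathcal O(1)}$ integrals of the form (12) below. The coefficients are obtained by arithmetic on truncated Taylor series, at a cost polynomial in $\ell$ for fixed $r$ and fixed dimensions. Lemma A.1 with tolerance $\eta$ now gives both claims. $\blacksquare$

## 4 Examples

### 4.1 The case of a scalar frequency and a resonant timestep

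Take $d_s=d_f=1$, $D=(0,\infty)$, $T=1$, and

$$
V=-\tfrac12x^2,\qquad K=x^2,\qquad x(0)=p^{slow}(0)=1,\quad y(0)=\sqrt2\,\delta,\quad p^{fast}(0)=0 .
$$

A step of Integrator 1 of [15] has three parts. It advances $x$ by $Hp^{slow}$, applies the impulse of $V$, and follows the stiff flow for a time $H$ with $x$ frozen, including the stiff force on $p^{slow}$. We use the exact frozen flow, which is explicit in this case.

**Proposition 4.1.** *Let $H=1/n$ and $\delta=H^2/(2\pi)$, with $n$ large. Conditions 3.1 and 3.2 of [15] hold with constants independent of $n$. Nevertheless, the error of that integrator in $x(1)$ tends to $\sinh1-1>0$ as $n\to\infty$.*

*Proof.* We show by induction that after $k$ steps

$$
x_k=1+kH,\qquad p^{slow}_k=1,\qquad y_k=\sqrt2\,\delta,\qquad p^{fast}_k=0 .
$$

In step $k$, the frozen oscillator turns through the angle $x_kH/\delta=2\pi(n+k)$ and returns to its starting point. The impulse of $V$ is $Hx_k$. The stiff impulse is

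$$
-x_k\int_0^H2\cos^2(x_ks/\delta)\,ds=-Hx_k .
$$

The two cancel, which proves the claim. Hence $x_n=2$, and the numerical solution and its energy are bounded.

For the exact solution, conservation of energy gives our Condition 3.1 as long as $x\in[\frac12,3]$. Since $\mathcal I(0)=1$, Remark 3.1 gives the limit equation $\ddot x=x-1$. Therefore $x(t)=1+\sinh t+\mathcal O(\delta)$, and $x$ does not leave $[\frac12,3]$ before time $1$. This gives the limit of the error. It also verifies Condition 3.1 of [15], since $\nabla V$ is bounded and Lipschitz in this region.

Condition 3.2 of [15] requires $y=\delta\,\alpha(t)\cos(\theta(t)/\delta+\varphi)$, with $\alpha,\dot\alpha,\theta,\ddot\theta$ bounded and $\dot\theta$ between two positive constants. Consider any solution of bounded energy with $x\in[\frac12,3]$. Then $y=\delta\operatorname{Re}(c_0Y)$ with $c_0$ bounded, where

$$
\delta^2\ddot Y+x^2Y=0,\qquad Y(0)=x(0)^{-1/2},\qquad\delta\dot Y(0)=\mathrm i\,x(0)^{1/2}.
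$$

Because $\ddot x$ is bounded, $\tilde Y=x^{-1/2}\exp(\mathrm i\delta^{-1}\int_0^tx)$ solves this equation up to $\mathcal O(\delta^2)$. The quantity

$$
e=\big(\delta^2|\dot Y-\dot{\tilde Y}|^2+x^2|Y-\tilde Y|^2\big)^{1/2}
$$

then satisfies $e(0)=\mathcal O(\delta)$ and $\dot e\le Ce+C\delta$. So $e=\mathcal O(\delta)$.

It follows that $|Y|$ lies between two positive constants and that $\frac d{dt}|Y|^2=2\operatorname{Re}(\bar Y\dot Y)$ is bounded. Write $Y=|Y|e^{\mathrm i\theta/\delta}$ with $\theta(0)=0$. Conservation of the Wronskian gives $\dot\theta=|Y|^{-2}$, and the required bounds follow with $\alpha=|c_0Y|$. $\square$

The proof in [15] propagates errors in a norm that weights the slow momenta by $\sqrt\epsilon$. Even free motion is not uniformly stable in that norm: a unit difference in $p^{slow}$ has size $\sqrt\epsilon$ initially and size at least $H$ one step later. The symplecticity results of [15] are not affected.

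### 4.2 The case of coupled frequencies that coincide

Take $d_s=1$, $d_f=2$, $V=0$, $T=2$, and

$$
x(0)=0,\quad p^{slow}(0)=1,\quad y(0)=(\delta,0),\quad p^{fast}(0)=0 .
$$

Let $K_0=\operatorname{diag}(1,\omega^2)$, where $\omega\ge\frac12$ is smooth, equals $1$ for $x\le1$, and is strictly decreasing for $x\ge1$.

**Proposition 4.2.** *There is $c_1>0$ with the following property. Given integers $s$ and $n$, let $\epsilon$ be small enough. Then every deterministic algorithm that reads $K$ and its derivatives at no more than $n$ points makes an error of at least $c_1$ in $x(2)$, for some smooth symmetric $K$ with $\|K-K_0\|_{C^s}\le\frac18$.*

*Proof.* For $K_0$ we have $x(2)=2$. Run the algorithm on $K_0$, and divide $(0,1)$ into $n+1$ equal open intervals. One of them contains no sampled point. Let $f$ be a translate of a fixed smooth bump, supported in that interval, with $\int f=\pi$. Put

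$$
K_1=K_0+\delta f(x)\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

For small $\delta$ this matrix is admissible, and the algorithm returns the same answer for it.

For $K_1$, conservation of energy gives $y=\mathcal O(\delta)$. Hence $\ddot x=-\delta^{-1}f'(x)y_1y_2=\mathcal O(\delta)$ until $x$ reaches $1$, at a time $t_1=1+\mathcal O(\delta)$. Up to that time, $y_\pm=y_1\pm y_2$ solve $\delta^2\ddot y_\pm+(1\pm\delta f)y_\pm=0$. An energy estimate as in Section 4.1 gives

$$
(y_\pm/\delta,\ \dot y_\pm)=(\cos\varphi_\pm,\ -\sin\varphi_\pm)+\mathcal O(\delta),\qquad \varphi_\pm=\frac t\delta\pm\frac12\int_0^tf(x(t'))\,dt' .
$$

At time $t_1$ the two phases differ by $\pi+\mathcal O(\delta)$. The oscillation has thus passed to $y_2$, and $\mathcal I_2=\frac12+\mathcal O(\delta)$.

Afterwards $\ddot x=-\omega\omega'y_2^2/\delta^2\ge0$, so $x$ stays in the region where $K_1=K_0$. By Remark 3.1 its limit solves $\ddot x=-\omega'(x)/2$ with $x(1)=\dot x(1)=1$. At $t=2$ this limit equals $2+3c_1$, with $c_1>0$ depending only on $\omega$. For small $\delta$, the common answer is therefore wrong by at least $c_1$ for $K_0$ or for $K_1$. $\square$

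Thus positivity and derivative bounds for $K$ do not suffice for uniform convergence at a cost independent of $\epsilon$. We do not claim that Condition 2.1 is the weakest hypothesis that does.

## 5 Related work

**Stiff integration.** The problem, and the aim of combining symplecticity with a uniform error bound, come from [15]. The limit $\epsilon\to0$ and its sensitivity to coinciding frequencies were studied by Takens [14] and Bornemann [2]. Proposition 4.2 turns that sensitivity into a lower bound for algorithms.

Adiabatic variables, and low-order integrators built on them, are presented in [9, Chapter XIV]. Lorenz, Jahnke and Lubich [11] obtained second-order midpoint and Magnus methods for linear equations with time-dependent frequencies. Section 2.4 follows their strategy of removing the leading oscillation and approximating its phase by a polynomial. Here the phase depends on the state, and Lemma 3.2 controls that dependence.

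Lubich and Weiss [12] treat curved constraint manifolds, which we do not. Assuming separated frequencies and no three-frequency resonances, they prove an error $\mathcal O(H^2)+\mathcal O(\delta)$ in positions and projected momenta for mollified and projected impulse methods. For the class (1), Theorem 3.2 removes the $\mathcal O(\delta)$ term, raises the order arbitrarily, and requires no micro-integration.

Dobson, Le Bris and Legoll [7] derive symplectic schemes by formal homogenization, for one varying frequency or several constant ones. The use of a phase and its conjugate action as extra variables is taken from their work. In our analysis, exact conservation of $J-I(\zeta)$ gives both symplecticity in the original variables and boundedness of the numerical solution.

**Uniformly accurate methods.** For one constant frequency, Chartier, Lemou, Méhats and Vilmart [4] obtain high uniform order by applying an averaging transformation and keeping the remainder. They also use transformations of midpoint type. Lemma 2.1 draws on both ideas. Geometric two-scale methods for a constant frequency appear in [16]. A single state-dependent frequency can be treated by a change of time [3], and a second-order method for a prescribed frequency that vanishes at one instant is given in [5]. We know of no earlier symplectic method of arbitrary uniform order for several solution-dependent frequencies.

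**Oscillatory integrals.** Error estimates for nonlinear Magnus expansions, such as the one behind (9), are developed in [1]. The Appendix uses Levin's non-oscillatory antiderivative [10] together with subdivision, as does the adaptive Levin method [6]. See [8] for a steepest descent approach to polynomial phases. We include a proof because we need a worst-case bound for iterated integrals.

## Appendix: iterated integrals with polynomial phases

**Lemma A.1.** *Fix $n$. Let $\Phi_1,\dots,\Phi_n$ be real polynomials of degree at most $\ell$, where $\ell\ge1$. Let $0\le a_j\le\ell$ be integers, and let $0<\eta\le\frac12$. Put $M=\ell+\lceil\log\eta^{-1}\rceil$. Then*

$$
\int_{\Delta_n}\prod_{j=1}^ns_j^{a_j}e^{\mathrm i\Phi_j(s_j)}\,ds \tag{12}
$$

*can be computed to within $C\eta$ in $C\ell^2M^4$ operations. The constants depend only on $n$, and not on the coefficients of the $\Phi_j$.*

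*Proof.* The integral is $F_n(1)$, where

$$
F_0=1,\qquad F_j'=s^{a_j}e^{\mathrm i\Phi_j}F_{j-1},\qquad F_j(0)=0\quad(1\le j\le n). \tag{13}
$$

This linear system has coefficients of modulus at most one. It amplifies errors on $[0,1]$ by at most a factor $e$ in the maximum norm. Put $\Phi_{kj}=\Phi_k+\dots+\Phi_j$ for $k\le j$, and $\Phi_{j+1,j}=0$.

*Step 1: subdivision.* Accept an interval with center $s_0$ and half-length $\tau$ if every $f=\Phi_{kj}'$ satisfies

$$
\sum_{\nu\ge1}|f^{(\nu)}(s_0)|\frac{(3\tau)^\nu}{\nu!}\le\tfrac12|f(s_0)| .
$$

Start from $[0,1]$ and bisect every rejected interval. The zero polynomial passes the test. If all complex roots of $f\ne0$ are at distance at least $9\ell\tau$ from $s_0$, then factoring $f$ bounds the sum by $(e^{1/3}-1)|f(s_0)|$, and $f$ passes too.

Each generation therefore contains $\mathcal O(\ell^2)$ rejected intervals. After $\mathcal O(M)$ generations, there are $\mathcal O(\ell^2M)$ accepted intervals, and the remaining ones have total length at most $\eta$. On the latter we keep the $F_j$ constant, with total error $\mathcal O(\eta)$.

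Since $\ell^2Me^{-2M}\le C\eta$, it remains to advance (13) across an accepted interval in $\mathcal O(M^3)$ operations, with error at most $Ce^{-2M}$ times the norm of the initial vector.

*Step 2: one integration.* Map the interval to $[-1,1]$, and let $|\cdot|_\varrho$ be the supremum on the complex disc of radius $\varrho$. Each phase $\Phi=\Phi_{kj}$ now satisfies

$$
|\Phi'-\Phi'(0)|_3\le\mu/2,\qquad \mu=|\Phi'(0)| .
$$

Let $2+\frac1n\le\varrho\le3$, let $M'\ge M$ be an integer, and let $f$ be a polynomial with $\deg f\le M'$ and $|f|_\varrho\le e^{M'}$. We construct, in $\mathcal O(M'^3)$ operations, a polynomial $A$ with $\deg A\le CM'$ and $|A|_{\varrho-1/n}\le e^{CM'}$, such that

$$
\Big|\int_{-1}^sfe^{\mathrm i\Phi}-\big[Ae^{\mathrm i\Phi}\big]_{-1}^s\Big|\le Ce^{-M'}\qquad(-1\le s\le1). \tag{14}
$$

If $\mu\le32nM'$, set

$$
A_*(s)=\int_0^sf(t)e^{\mathrm i(\Phi(t)-\Phi(s))}\,dt .
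$$

Then $A_*'+\mathrm i\Phi'A_*=f$ and $|A_*|_\varrho\le e^{CM'}$.

If $\mu>32nM'$, set

$$
f_0=f,\qquad f_{\nu+1}=-\Big(\frac{f_\nu}{\mathrm i\Phi'}\Big)',\qquad A_*=\sum_{\nu<M'}\frac{f_\nu}{\mathrm i\Phi'} .
$$

Then $A_*'+\mathrm i\Phi'A_*=f-f_{M'}$. Apply Cauchy's estimate, decreasing the radius by $1/(2nM')$ at each stage. Each stage multiplies the bound by at most $4nM'/\mu<\frac18<e^{-2}$. On the disc of radius $\varrho-\frac1{2n}$ we thus have $|f_{M'}|\le e^{-M'}$ and $|A_*|\le e^{M'}$.

In both cases, let $A$ be the Taylor polynomial of $A_*$ of degree $CM'$, with $C$ large. Cauchy's estimates give $|A-A_*|_1\le e^{-M'}$ and the stated bound on $A$. This proves (14). The coefficients of $A$ come from the differential equation in the first case, and from $\mathcal O(M')$ operations on power series of length $\mathcal O(M')$ in the second.

*Step 3: iteration.* On the interval, we represent the approximation to $F_j$ as

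$$
\sum_{k=1}^{j+1}A_{kj}\,e^{\mathrm i\Phi_{kj}}
$$

with polynomials $A_{kj}$. Insert the representation of $F_{j-1}$ into (13) and apply Step 2 to each term. The initial value and the boundary terms at $-1$ form the constant $A_{j+1,j}$. The rescaled factor $s^{a_j}$ is at most $2^\ell$ on the disc of radius $3$.

Start with $\varrho=3$ and $M'=CM\ge2M$. At each of the $n$ levels, decrease $\varrho$ by $1/n$ and multiply $M'$ by a sufficiently large constant. Errors from earlier levels are integrated only along the real interval, against functions of modulus at most one. The procedure is linear in the initial vector. Its error is therefore at most $Ce^{-2M}$ times the norm of that vector, and its cost is $\mathcal O(M^3)$. $\square$
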